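# Which errors make inference from pairwise tests difficult?

Claude

*Autonomous unpublished manuscript*

## 1 Posterior inference from pairwise tests

### 1.1 Typical-case inference

Given a Bayesian network and values $y$ for its observed variables, posterior inference asks for probabilities such as $P(X=1\mid y)$. Dagum and Luby [1] proved that approximating these is NP-hard when $y$ is chosen adversarially. Matheos [2] considered the *typical case*, where $y$ is drawn from the network itself. He proved that inference remains hard if one-way functions exist, even at in-degree two.

His hard networks contain the whole circuit of a pseudorandom generator. This report asks what happens when there is no room for a circuit: the hidden variables are independent bits, and each observation reads just two of them.

### 1.2 Two kinds of error

The basic example is pooled testing in pairs. Individuals are infected independently, with known and possibly different probabilities. A test on two individuals reports whether at least one is infected, with false positive rate $\alpha$ and false negative rate $\beta$, where $\alpha+\beta<1$. I show that the two errors have opposite computational effects.

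1. **False negatives make inference hard** (Theorem 2). Assume that learning parity with noise (LPN) has no quasi-polynomial algorithm. Then for every fixed $\beta>0$, however small, no quasi-polynomial algorithm estimates one individual's posterior within $\epsilon<1/2$ on all but a sufficiently small constant fraction of outcomes.
2. **False positives do not** (Theorem 5). If $\beta=0$, the posterior can be sampled exactly in polynomial expected time, averaged over the outcomes. This holds for every $\alpha$, every choice of tests and all priors.

The hard networks have unequal priors and unbounded out-degree, and they test pairs repeatedly. I make no hardness claim for uniform priors, or for noisy parities of two bits.

### 1.3 Earlier work

The evidence I know of for hardness in such models rests on conjectures about similar planted models. Take $\alpha=0$ and $\beta=1/2$, test all pairs, and let few individuals be healthy. The negative tests then form a planted clique instance [3]. Related hardness results are derived from this problem [4], but it can be solved in quasi-polynomial time. For group testing with large random pools, there are lower bounds against low-degree algorithms [5]. I know of no earlier reduction from LPN to pairwise observations of independent bits.

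The reduction borrows three ideas: making linear maps local with masks [6], hiding summands among anonymous messages [7], and smoothing a lattice with noise [8].

The sampler combines Weitz's recursion [9] with a two-coin Bernoulli factory [10], in the style of Anand and Jerrum [11]. Analyses of such samplers use spatial mixing or tree uniqueness (see also [12]). Here, averaging over the evidence replaces those hypotheses.

Theorem 4 of [2] asserts tractability when the query and the evidence have bounded mutual information. Its likelihood-weighting argument needs that bound for *all* hidden variables jointly, since the hard query in [2] is itself one bit. So understood, it neither conflicts with Theorem 2 nor implies Theorem 5.

## 2 Background for the main results

### 2.1 Networks and algorithms

**Definition 1.** Fix rationals $\alpha,\beta\ge0$ with $\alpha+\beta<1$. An **$(\alpha,\beta)$-network** has independent binary *roots* $x_v$ with rational priors, and observed *tests*. Each test has two distinct roots $u,v$ as parents. It equals 1 with probability $\alpha$ if $x_u\vee x_v=0$, and with probability $1-\beta$ otherwise. Several tests may have the same parents.

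**Definition 2.** A **pool network of width $k$** has independent binary roots and observed *pools*. Each pool is the noiseless OR of at most $k$ roots.

**Definition 3** (after [2]). A **typical-case algorithm with tolerances $(\epsilon,\rho)$** is a randomized algorithm that receives a network, a root $X$ and evidence $y$. For each network and root, there must be a set of $y$ of probability greater than $1-\rho$ on which its output is within $\epsilon$ of $P(X=1\mid y)$ with probability greater than $2/3$.

Distances between distributions are in total variation. *Quasi-polynomial* means $\exp(\log^{O(1)}n)$, and *negligible* means $n^{-\omega(1)}$.

### 2.2 Learning parity with noise

**Definition 4.** Fix a rational $\tau\in(0,1/2)$ and draw $s\in\mathbb F_2^n$ uniformly. A *sample* is $(a,\langle a,s\rangle+e)$, with $a\in\mathbb F_2^n$ uniform and $e\sim\mathrm{Bernoulli}(\tau)$ independent. The problem **$\mathrm{LPN}_\tau$** is to recover $s$ from independent samples with probability at least $1/2$.

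The best known algorithms take time $2^{O(n/\log n)}$ [13].

**Proposition 1** (standard). Suppose a quasi-polynomial algorithm predicts $s_1$ from $n^2$ samples with error at most $1/4$ for all large $n$. Then $\mathrm{LPN}_\tau$ has a quasi-polynomial algorithm.

*Proof.* Adding $\langle a,s'\rangle$ to each label, for a known uniform $s'$, rerandomizes the secret. Permuting coordinates moves any bit to the first position. For each bit, take the majority of $n$ independent trials. □

## 3 Main result

**Theorem 2.** For every $\epsilon<1/2$ there is $\rho>0$ with the following property. Fix $\alpha,\beta$ as in Definition 1, with $\beta>0$. If $(\alpha,\beta)$-networks have a quasi-polynomial typical-case algorithm with tolerances $(\epsilon,\rho)$, then $\mathrm{LPN}_\tau$ has a quasi-polynomial algorithm for every $\tau$.

**Corollary 3.** Assume some $\mathrm{LPN}_\tau$ has no quasi-polynomial algorithm. Then $(\alpha,\beta)$-networks have polynomial-time typical-case algorithms for all constant tolerances if and only if $\beta=0$.

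The corollary combines Theorem 2 with Corollary 6 below.

*Proof.* (Theorem 2.) Fix a positive rational $\theta\le(1/2-\epsilon)/3$, and set
$$\tau_0=\theta^2/1000,\qquad \rho=\theta\tau_0/10 .$$
We are given $m=n^2$ samples $b_j=\langle a_j,s\rangle+e_j$. Write $A=(a_1,\dots,a_m)$. Until the last step, suppose we also have a *hint* $b_0=\langle a_0,s\rangle+e_0$, where $a_0=(1,0,\dots,0)$ and $e_0\sim\mathrm{Bernoulli}(\tau_0)$ is independent.

**Proof outline.** From $A$ I will build a pool network of polynomial size and polylogarithmic width, with outcomes $z$. Its roots are generated from Poisson counts, one of which is called $W_0$. It has two properties.

$(*)$ From the samples and the hint, one can generate in polynomial time a string $\tilde z$ and a bit $\sigma$ such that $(A,\tilde z,\sigma+e_0 \bmod 2)$ is negligibly far from $(A,z,W_0\bmod2)$.

$(**)$ The posterior determines the parity of $W_0$:
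$$\mathbb E\,\big|P(W_0\text{ odd}\mid A,z)-1_{W_0\text{ odd}}\big|=o(1).$$

I will then add a root whose posterior reveals this parity, and replace the pools by pair tests using Lemma 4. Inference will recover $e_0$, and hence $s_1$.

**A sparse linear system.** Write $s\mapsto(\langle a_j,s\rangle)_{j=0}^m$ as a circuit with $O(nm)$ wires, in which each non-input wire is defined as the sum of at most two distinct earlier wires. Using chains of copies, arrange that each wire feeds at most two others and that output wires feed none.

Let $L=2\lceil\log^2n\rceil$. Introduce a variable for each wire at each point of an $L\times L$ grid. Form a 0–1 matrix $H$, with a column per variable and the following rows:

- for each non-input wire and each grid point, the wire's defining equation at that point;
- for each wire and each grid edge, the sum of its two adjacent copies;
- for $j=0,\dots,m$, the copy of output wire $j$ at a fixed corner of the grid.

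The first two kinds are *exact rows*. The last are *noisy rows*, indexed by $0,\dots,m$. Each row has at most 3 ones and each column at most 7.

Put $\tau_j=\tau$ for $1\le j\le m$, and $\tau_j=e_j=0$ on exact rows. Let $\kappa_j=-\ln(1-2\tau_j)$.

**Construction of the pool network.** For each column $i$ and row $j$, take independent counts
$$N_i\sim\mathrm{Poi}(6L),\qquad D_j\sim\mathrm{Poi}(3L),\qquad W_j\sim\mathrm{Poi}(3\kappa_j).$$
These count *tokens*. Give each row $M=L^5$ *slots*, and let the tokens pick slots uniformly and independently:

- each of the $N_i$ tokens picks one slot in every row containing $i$;
- each of the $D_j$ tokens makes two picks in row $j$;
- each of the $W_j$ tokens makes one pick in row $j$.

Create a root for each token type and each possible list of picks. It equals 1 if some token of that type made those picks. By Poisson splitting, the roots are independent.

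For each slot, observe the OR of the roots that use it. These pools have width at most $3M^6+2M+1$. Their outcomes $z$ record which slots were picked.

Given the counts, row $j$ receives $S_j$ independent uniform picks, where, over the integers,
$$S=HN+2D+W .$$
Different rows receive independent picks. Thus $z$ can be generated from $S$ alone.

In the actual reduction, the priors are rounded to $n$ bits and all sampling is done to negligible error. This changes joint distributions negligibly, and so changes posteriors negligibly on average. I ignore it below.

**Simulating the outcomes (proof of $(*)$).** Let $c(s)$ assign to each variable the value of its wire on input $s$. Choose a uniform binary vector $u$, and define $\xi=c(s)+u \bmod 2$. Then $\xi$ is uniform and independent of $e$. We do not know $\xi$, but we can compute
$$v=H\xi+e \bmod 2,$$
since it equals $(Hu)_j$ on exact rows and $(Hu)_j+b_j$ on noisy rows.

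Let $B_i$ be a $\mathrm{Bin}(L,1/2)$ variable conditioned on having parity $\xi_i$, and let $G_j$ be one conditioned on having parity $e_j$. Unconditionally, all of these are independent and $B_i\sim\mathrm{Bin}(L,1/2)$. I first show that the Poisson counts contain $B$ and $G$ as summands, and then that $HB+G$ can be simulated from $v$.

*Step 1.* The generating function of $G_j$ is
$$2^{-L}\big[(1+t)^L+\lambda^L(1-t)^L\big],\qquad \lambda=e^{-\kappa_j/L}.$$
The bracket equals $\prod_{\omega^L=-1}\big((1+t)-\lambda\omega(1-t)\big)$. Since $L$ is even, the numbers $\omega$ come in conjugate pairs. The generating function is therefore a product of $L/2$ factors
$$\frac{|1-\lambda\omega|^2}{4}+\frac{1-\lambda^2}{2}\,t+\frac{|1+\lambda\omega|^2}{4}\,t^2 .$$
Each factor is a probability distribution on $\{0,1,2\}$, with mass at most $\kappa_j/L$ at 1.

Now $2D_j+W_j$ is a sum of $3L$ independent *blocks*, each distributed as $2\,\mathrm{Poi}(1)+\mathrm{Poi}(\kappa_j/L)$. For large $n$ we have $e^{-1-\kappa_j/L}\ge1/3$, so a block has masses at least $1/3$, $\kappa_j/(3L)$ and $1/3$ at $0,1,2$. Hence, for any of the factors, the law of a block is a mixture giving weight $1/3$ to that factor.

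Go through the blocks in order. With probability $1/3$, reserve the block for the next unused factor and leave it unsampled. Otherwise sample it from the other component of the mixture. Once all factors are used, sample the remaining blocks directly.

All $L/2$ factors are used except with probability $e^{-\Omega(L)}$. Up to this error, $2D_j+W_j$ is distributed as $K_j+G_j$, where $K_j$ is the sum of the sampled blocks and is independent of $G_j$.

Apply the same procedure to $N_i$, with $6L$ blocks $\mathrm{Poi}(1)$ and $L$ factors $\mathrm{Bernoulli}(1/2)$. This writes $N_i$ as $K'_i+B_i$. So $(S,W_0\bmod 2)$ is negligibly far from
$$\big(HK'+K+(HB+G),\ \ K_0+e_0\bmod2\big),$$
where we sample $K$ and $K'$ ourselves. Set $\sigma=K_0\bmod2$.

*Step 2.* Fix $\xi$ and $e$, and let $g$ be the mass function of $\mathrm{Bin}(L,1/2)$. For integer vectors $r$ and $f$, define
$$\Gamma(f\mid r)=\prod_j 2\,g\big(f_j-(Hr)_j\big)\,1_{f_j\equiv v_j\ (\mathrm{mod}\ 2)} .$$
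Each factor sums to 1 over $f_j$, because $g$ gives each parity mass $1/2$. Thus $\Gamma(\cdot\mid r)$ is a distribution for *every* $r$, and sampling it requires only $r$ and $v$.

We obtain the law of $HB+G$ by drawing each $r_i$ with mass $g(r_i)\big(1+(-1)^{r_i+\xi_i}\big)$ and then drawing from $\Gamma(\cdot\mid r)$. The simulator instead draws each $r_i$ from $g$.

Make this change one coordinate at a time. With the other coordinates fixed, changing coordinate $i$ moves the law by the $\ell_1$ distance
$$\sum_f\Big|\sum_{r_i}(-1)^{r_i}g(r_i)\,\Gamma(f\mid r)\Big| .$$
Sum out the rows that do not contain $i$, and drop the indicators in the $d\le7$ rows that do. If $T$ denotes translation by $(1,\dots,1)$ on $\mathbb Z^d$, the distance is at most
$$2^d\,\Big\|\Big(\frac{I-T}2\Big)^Lg^{\otimes d}\Big\|_1 .$$
Here $g^{\otimes d}$ is the $L$-fold convolution of the uniform distribution $h$ on $\{0,1\}^d$. The $\ell_1$ norm is submultiplicative under convolution, so the distance is at most
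$$2^d\,\|(h-Th)/2\|_1^L=2^d(1-2^{-d})^L .$$
This remains negligible after summing over all columns. Generating $\tilde z$ from the simulated $S$ proves $(*)$.

**The outcomes determine the parity (proof of $(**)$).** Draw two token configurations independently conditional on $(A,z)$, and mark the second with primes. The expectation in $(**)$ equals $\Pr[W_0\not\equiv W_0' \pmod 2]$.

Call a row *faulty* if, within either configuration, two picks in that row coincide. In any other row, $S_j$ and $S'_j$ both equal the number of positive pools. So $\Delta=N+N'\bmod2$ satisfies
$$(H\Delta)_j\equiv W_j+W'_j \pmod 2\quad\text{on every non-faulty row.}\tag{1}$$

Except with negligible probability, $S_j\le50L$ for all $j$. Given such counts, collisions in one configuration occur independently across rows, each with probability at most $\gamma=(50L)^2/M$.

Divide the exact rows into *bundles*: the grid-edge rows of one wire, or the copies of one defining equation. A bundle has at most $2L^2$ rows, and $2L^2\gamma=O(1/L)$. The chance that at least $L/20$ of them have a collision in one configuration is at most $(2L^2\gamma)^{L/20}$. So, except with negligible probability, every bundle has fewer than $L/10$ faulty rows.

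In the grid of any wire, more than $9/10$ of the horizontal lines then contain no faulty edge, and some vertical line contains none. By (1), $\Delta$ takes a single value on all these horizontal lines. Call it the wire's majority value.

For each defining equation, some grid point has a non-faulty copy of it at which all its wires take their majority values, since $3L^2/10+L/10<L^2$. The majority values therefore satisfy the circuit, on some input $s^*\in\mathbb F_2^n$.

Call $j\in\{0,\dots,m\}$ *clean* if noisy row $j$ and all grid-edge rows of output wire $j$ are non-faulty. For clean $j$, equation (1) gives
$$W'_j\equiv W_j+\langle a_j,s^*\rangle \pmod 2.\tag{2}$$
Each $j$ is clean with probability $1-O(1/L)$. Put $\eta=(1-2\tau)^6/2$. With probability $1-o(1)$, all of the following hold.

- Index 0 is clean, and only $o(m)$ indices are not, by Markov's inequality.
- At most $(1/2-\eta+o(1))m$ of $W'_1,\dots,W'_m$ are odd. Indeed, they are independent, and each is odd with probability $(1-e^{-6\kappa_j})/2=1/2-\eta$.
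- For every nonzero $s'\in\mathbb F_2^n$, at least $(1/2-\eta/2)m$ of the numbers $W_j+\langle a_j,s'\rangle$, $1\le j\le m$, are odd. Indeed, $W_1,\dots,W_m$ are independent of $A$, so these parities are independent fair bits. Hoeffding's inequality and a union bound give failure probability at most $2^ne^{-\eta^2m/2}$.

Together with (2), these force $s^*=0$. Then (2) at $j=0$ gives $W_0\equiv W'_0$, proving $(**)$.

**The query variable.** Add an independent root $X$ with $P(X=1)=\theta$. Add one pool $z_*$, the OR of $X$ and the $M$ roots belonging to $W_0$. Thus $z_*=X\vee1_{W_0\ge1}$. Writing $U=P(W_0\ge1\mid A,z)$, we have
$$\varphi:=P(X=1\mid A,z,z_*=1)=\frac{\theta}{\theta+(1-\theta)U}.$$
Also
$$P(W_0\text{ odd}\mid A,z)\le U\le P(W_0\text{ odd}\mid A,z)+P(W_0\ge2\mid A,z).$$
Since $\kappa_0\le3\tau_0$, we have $P(W_0\ge2)\le(3\kappa_0)^2/2\le81\tau_0^2/2$. By Markov's inequality, the last term above exceeds $\theta^2/2$ with probability at most $81\tau_0^2/\theta^2<\tau_0/10$.

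By $(**)$, outside an event of probability $\tau_0/10+o(1)$, we have $U\ge1/2$ when $W_0$ is odd and $U\le\theta^2$ when it is even. Outside that event,
$$W_0\text{ odd}\implies\varphi\le2\theta,\qquad W_0\text{ even}\implies\varphi\ge1-2\theta.\tag{3}$$

**Predicting the secret.** Let $t$ be the number of pools. Apply Lemma 4 with $\delta=1/(nt)$ to get an $(\alpha,\beta)$-network of quasi-polynomial size. Run the assumed algorithm on it $n$ times, with query $X$ and the same evidence, and take the median.

On real evidence, Lemma 4(ii) shows that this estimate is within $\epsilon+o(1)$ of $P(X=1\mid A,z,z_*)$, except with probability $\rho+o(1)$.

Now condition on $X=1$. This event has probability $\theta$, is independent of $A$ and the tokens, and forces $z_*=1$. By Lemma 4(i), on evidence $\mathrm{Sim}(z,1)$ the estimate is within $\epsilon+o(1)$ of $\varphi$, except with probability $\rho/\theta+o(1)$.

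Since $\epsilon+2\theta<1/2$, (3) shows that comparing the estimate with $1/2$ finds $W_0\bmod2$ with error at most $\tau_0/5+o(1)$. By $(*)$, the same procedure applied to $\tilde z$ finds $\sigma+e_0$. This gives $s_1=b_0+e_0$ with error at most $\tau_0/2$ for large $n$.

Finally, replace the hint $b_0$ by a uniform bit. This multiplies the probability of any event by at most $1/(2\tau_0)$, so the error is at most $1/4$. Proposition 1 completes the proof. □

It remains to replace pools by pairs. This is the only place where false negatives are used.

**Lemma 4.** Fix $\alpha,\beta$ as in Definition 1, with $\beta>0$. Take a pool network with $t$ pools of width at most $k$ and outcomes $z$, and let $0<\delta<1/2$. By adding $t\,\delta^{-O(k)}$ roots and tests to its roots, one can construct an $(\alpha,\beta)$-network, with evidence $y$, and a randomized map $\mathrm{Sim}$ such that:

(i) given any values of the original roots, $y$ is within distance $t\delta$ of $\mathrm{Sim}(z)$;

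(ii) for each original root $X$, $\ \mathbb E\,|P(X=1\mid y)-P(X=1\mid z)|=O(t\delta)$.

The construction and $\mathrm{Sim}$ take time polynomial in the size of the new network.

*Proof.* Let $\mu$ be the law of a test when both parents are 0, and let $\nu$ be its law otherwise. Then $\mu\ne\nu$, and $\nu$ has full support because $0<\beta<1$. Put
$$C=\sum_{o\in\{0,1\}}\frac{\mu(o)^2}{\nu(o)},\qquad \Lambda=\max_o\frac{\mu(o)}{\nu(o)},$$
so that $1<C\le\Lambda$. Let $r$ be the least integer with $C^r\ge\delta^{-3}$.

Treat each pool separately, writing $k$ for its size. Set
$$p=\Lambda^{-rk},\qquad J=\lceil\delta^2p^{-2}C^{-r(k-1)}\rceil=\delta^{-O(k)} .$$
Add $J$ *helper* roots, each equal to 0 with probability $p$. Test each helper $r$ times with each member of the pool.

Given the original roots, the tests of different helpers are independent. If $k_0$ members of the pool are 0, the tests of one helper have, up to ordering, the law
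$$(1-p)\,\nu^{\otimes rk}+p\,\mu^{\otimes rk_0}\otimes\nu^{\otimes r(k-k_0)} .\tag{4}$$
Its $\chi^2$ divergence from $\nu^{\otimes rk}$ is $p^2(C^{rk_0}-1)$.

For a negative pool, $k_0=k$, and $\mathrm{Sim}$ samples (4) exactly. For a positive pool, $\mathrm{Sim}$ draws every test independently from $\nu$. In this case $k_0\le k-1$, so the total Kullback–Leibler divergence is at most
$$Jp^2C^{r(k-1)}\le\delta^2+C^{-r}\le2\delta^2 .$$
Pinsker's inequality bounds the distance by $\delta$. Summing over pools proves (i).

For (ii), I first decode $z$. Let $R=\mu^{\otimes rk}/\nu^{\otimes rk}$, evaluated on the tests of one helper, and let $\chi=C^{rk}-1$. Consider the sum of $R-1$ over the helpers of a pool, under $\mathrm{Sim}$.

- For a positive pool, it has mean 0 and variance $J\chi$.
- For a negative pool, it has mean $Jp\chi$. Its variance is at most $2J\chi$, because (4) has density $1-p+pR\le2$ with respect to $\nu^{\otimes rk}$.

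We have $Jp^2\chi\ge\delta^2(C^r-1)\ge1/(2\delta)$. By Chebyshev's inequality, thresholding at $Jp\chi/2$ errs with probability at most $16\delta$. With (i), this gives a decoder $\hat z$ satisfying $\Pr[\hat z(y)\ne z]\le17t\delta$.

Let $F(z)=P(X=1\mid z)$. For any function $\psi$ with $|\psi|\le1$, the expectation $\mathbb E[\psi(y)(X-F(z))]$ would be 0 if $y$ were $\mathrm{Sim}(z)$. By (i) it is $O(t\delta)$, and it stays so when $F(z)$ is replaced by $F(\hat z(y))$. Taking $\psi$ to be the sign of $P(X=1\mid y)-F(\hat z(y))$ gives
$$\mathbb E\,|P(X=1\mid y)-F(\hat z(y))|=O(t\delta).$$
Replacing $\hat z(y)$ by $z$ again proves (ii). □

## 4 Tractability results

**Theorem 5.** There is an algorithm that, given an $(\alpha,0)$-network and evidence $y$ of positive probability, samples the roots exactly from their posterior. Its expected running time, over its coins and over $y$ drawn from the network, is polynomial in the size of the network.

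The average over $y$ is needed. With $\alpha=0$, uniform priors and every test positive, the roots equal to 0 form a uniformly random independent set of an arbitrary graph. This cannot be sampled even approximately in polynomial time unless $\mathbf{NP}=\mathbf{RP}$ [14].

**Corollary 6.** For all $\epsilon,\rho>0$, $(\alpha,0)$-networks have a typical-case algorithm with tolerances $(\epsilon,\rho)$, running in time polynomial in the network size, $1/\epsilon$ and $1/\rho$.

*Proof.* (Corollary 6.) By Markov's inequality, on a set of $y$ of probability greater than $1-\rho$, the sampler's expected time is at most $2/\rho$ times its overall bound. Average $O(1/\epsilon^2)$ samples, and abort at ten times the resulting bound on their total expected time. □

*Proof.* (Theorem 5.) Let there be $n$ roots, and put $q_v=P(x_v=0)$. Each test is the OR of its parents and an independent $\mathrm{Bernoulli}(\alpha)$ *false alarm*. For a set $V$ of roots, let $y_V$ denote the results of the tests with both parents in $V$.

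**The procedure.** Let $v\in V$, and let $\sigma$ assign values to some roots of $V$. The procedure $\mathrm{Draw}(v,V,\sigma)$ samples from $P(x_v\mid y_V,\sigma)$ as follows.

1. If $\sigma$ assigns $v$, return that value. If some test at $v$ inside $V$ is negative, return 0.
2. With probability $1-q_v$, return 1.
3. Otherwise perform a *check*. Set $\sigma'=\sigma$, and go through the tests $\{v,u\}$ inside $V$. Skip each with probability $\alpha$. For a test that is not skipped, call $\mathrm{Draw}(u,V\setminus v,\sigma')$. If it returns 1, add $x_u=1$ to $\sigma'$. If it returns 0, abandon the check and go back to step 2.
4. If the check finishes, return 0.

The algorithm draws the roots in turn, with $V$ the set of all roots and $\sigma$ the values drawn so far.

**Correctness.** Use induction on $|V|$. Step 1 is correct because there are no false negatives. Past step 1, all tests at $v$ inside $V$ are positive.

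Put $y'=y_{V\setminus v}$. Let $Q$ be the probability that all those tests are positive, given $x_v=0$, $y'$ and $\sigma$. Since $x_v$ is independent of $(y',\sigma)$,
$$P(x_v=0\mid y_V,\sigma)=\frac{q_vQ}{1-q_v+q_vQ}.\tag{5}$$
The skips sample the false alarms, and by induction the calls sample the neighbors from their successive conditional laws. So a check finishes with probability $Q$. Each round of steps 2–4 returns 1 with probability $1-q_v$ and returns 0 with probability $q_vQ$, which gives (5).

**Running time.** Let $T(v,V,\sigma)$ be the expected number of checks, including recursive ones, when $y_V\sim P(\cdot\mid\sigma)$. I claim that
$$T(v,V,\sigma)\le q_v|V|.\tag{6}$$
Use induction again, and assume that $\sigma$ does not assign $v$. Let $c(y')$ be the expected number of recursive checks caused by one check.

Given $y'$ and $\sigma$, the procedure passes step 1 with probability $1-q_v+q_vQ$. If it passes, the expected number of rounds is the reciprocal of that same number. Each round costs $q_v(1+c(y'))$ checks in expectation. The first two factors cancel, leaving
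$$T(v,V,\sigma)\le q_v\big(1+\mathbb E\,c(y')\big),\qquad y'\sim P(\cdot\mid\sigma).$$

Now run a single check with $y'\sim P(\cdot\mid\sigma)$. By correctness, conditional on the skips and the values returned so far, $y'$ has law $P(\cdot\mid\sigma')$. A call on an unassigned root $u$ therefore returns 0 with probability exactly $q_u$, and by induction it costs at most $q_u(|V|-1)$ checks in expectation. A call on an assigned root costs none.

Thus each call costs, in expectation, at most $|V|-1$ times the probability that it returns 0. At most one call in the check returns 0. Hence $\mathbb E\,c(y')\le|V|-1$, which proves (6).

In the full algorithm, the evidence given the values $\sigma$ drawn so far has law $P(\cdot\mid\sigma)$. By (6), the expected total number of checks is at most $n^2$. The remaining work per check is polynomial. □
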